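\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Dynamical Universality of Flocking Agents with Nearly Symmetric Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}-- We study identical point masses driven by a pair potential and by weighted velocity alignment. For the usual flocking potentials, connected symmetric or balanced weights always lead to a common velocity. We prove that an arbitrarily small relative asymmetry allows essentially arbitrary dynamics. Fix a smooth potential with a repulsive core $r^{-p}$, $p>1$, such as $a\ln r^2+b/r^2$, and fix $\kappa>1$. Every smooth flow on a closed manifold is realized, up to an arbitrarily small error and a constant change of time scale, on a locally attracting invariant manifold of a planar group, viewed modulo translations, common velocities and rotations. Only the number of agents, which is large and even, and the weights are chosen. The weights are positive, satisfy $w_{ij}\le\kappa w_{ji}$, and range over an open set. For potentials that grow like $r^\alpha$ at infinity, $0<\alpha<1$, the same result holds in both two and three dimensions. In particular, these groups can have hyperbolic strange attractors and arbitrarily many coexisting stable motions.

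\textbf{Keywords}---Flocking, asymmetric interactions, weight balance, multi-agent systems, universality, invariant manifolds, chaos.

\section{Introduction}

Birds, fish and teams of robots can organize their motion without a central coordinator. Reynolds \cite{Rey} reproduced this behavior with three rules: separation, cohesion and velocity matching. Tanner \textit{et al.} \cite{TJP} and Olfati-Saber \cite{OS} expressed the first two rules through a pair potential and the third through alignment forces, and proved flocking by an energy argument. That argument uses mutual interactions. Real agents seldom influence each other equally, so Shi, Wang and Chu \cite{SWC} asked what happens when velocity information travels along a weighted directed graph. With a potential acting between all pairs, they proved that the velocities still agree in the limit if the graph is connected and the weights are balanced, that is, $\sum_jw_{ij}=\sum_jw_{ji}$ for every $i$.

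Balance is a set of exact equalities, and there are reasons to hope that it is only a convenience. Without potentials, a directed spanning tree suffices for consensus \cite{RB}. Convergence holds even for time-varying weights if the ratios $w_{ij}/w_{ji}$ stay bounded \cite{HT}. A recent flocking theory on general digraphs, also without potentials, is given in \cite{JKLS}. On the other hand, linear second-order consensus on a digraph can be unstable \cite{YCC}. For self-propelled agents, nonreciprocal alignment produces rotating phases \cite{FHLV} and spatio-temporal chaos \cite{WNR}, and graph-induced rotating states are studied in \cite{PPR}. These results do not tell us what passive agents can do when their potential forces are exactly reciprocal and their alignment forces are almost reciprocal.

In this paper we show that they can approximate any dynamics. We keep the control law of \cite{SWC}, give every agent unit mass, and use one prescribed potential for all pairs. In the plane, the potential may be any smooth function with a core $r^{-p}$, $p>1$, which includes the example used in \cite{SWC}. In two or three dimensions, it may be any smooth function with a tail $r^\alpha$, $0<\alpha<1$. Given a smooth flow on a closed manifold, we find weights for a large group, with all ratios $w_{ij}/w_{ji}$ as close to one as desired, such that the relative motion has a locally attracting invariant manifold carrying an arbitrarily accurate copy of that flow, up to time scale. Thus there is no tolerance for relative errors in the gains, valid for all networks, under which the flocking theorem survives. Nor can flocking be replaced by a weaker general conclusion, such as convergence to rigid rotations or to periodic changes of shape.

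The method of realizing vector fields on invariant manifolds goes back to Pol\'a\v{c}ik \cite{Pol} and Vakulenko \cite{Vak}. Tao \cite{Tao} studied universality for a particle in a freely chosen potential well. The form of our statement follows the theorem of Torres de Lizaur \cite{TdL} for the Euler equations. Among network results, the closest is that of Nijholt \textit{et al.} \cite{NPQT}, who create chaos in networks of stable nonlinear units by designing the diffusive coupling. Our agents have no internal dynamics, the nonlinear coupling is prescribed and all-to-all, and the weights cannot move the flocking configurations, which are the critical points of the total potential. The main work is therefore to produce another kind of state. We construct a stable rotating ring of agent pairs, in the spirit of cyclic pursuit \cite{MBF}, that is sustained by the slight asymmetry alone. The ring holds any number of inner pairs at a saddle-node bifurcation, and the weights then couple these pairs arbitrarily. The result is a multiple saddle-node system of the type known from neural networks \cite{HI}.

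Section 2 describes the model and defines universality. Section 3 proves universality, first in the plane and then in space. Section 4 gives examples, and Section 5 concludes. The Appendix collects the perturbation results that we use.

\section{Problem Formulation}

Let $N$ agents of unit mass move in $\R^n$, $n=2$ or $3$, according to
\begin{equation}\label{model}
\dot x^i=v^i,\qquad
\dot v^i=-\sum_{j\ne i}w_{ij}(v^i-v^j)-\sum_{j\ne i}\nabla_{x^i}V(\|x^i-x^j\|).
\end{equation}
The potential $V\in C^\infty(0,\infty)$ is given, and the weights $w_{ij}\ge0$ are constants.

We identify states that differ by a common translation of the positions, a common shift of the velocities, and a rotation. The classes of states with distinct, non-collinear positions form a smooth manifold. On it, (\ref{model}) induces a smooth vector field, called the \textit{reduced system}.

\textbf{Definition 1}: (Near symmetry) The weights are \textit{$\kappa$-symmetric} if $w_{ij}\le\kappa w_{ji}$ for all $i\ne j$.

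\textbf{Definition 2}: (Realization) A \textit{target} is a nonempty open set $\cU$ in the space of $C^\nu$ vector fields, $1\le\nu<\infty$, on a compact smooth manifold $\cM$ without boundary. A vector field $X$ \textit{realizes} $\cU$ if there are a $C^{\nu+1}$ embedding $\iota$ of $\cM$, a field $Y\in\cU$ and a constant $\tau>0$ such that
\[
X\circ\iota=\tau\,D\iota\,Y
\]
and $\iota(\cM)$ is asymptotically stable. It realizes $\cU$ \textit{robustly} if there are a compact set and an integer $j$ such that every field sufficiently $C^j$-close to $X$ on that set realizes $\cU$ in the interior of the set.

\textbf{Definition 3}: (Universality) The potential $V$ is \textit{universal in dimension $n$} if the following holds for every $\kappa>1$ and every target $\cU$. For all sufficiently large even $N$, there is a nonempty open set of positive $\kappa$-symmetric weights for which the reduced system realizes $\cU$, on a manifold that contains no state with $v^1=\cdots=v^N$.

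\section{Main Results}

We use one of the following two assumptions.

\textbf{Assumption 1}: (Repulsive core) For some $p>1$ and $b>0$, we have $\sigma^pV(\sigma r)\to br^{-p}$ in $C^3_{\rm loc}(0,\infty)$ as $\sigma\to0$.

\textbf{Assumption 2}: (Attractive tail) For some $-1<p<0$ and $b>0$, the same convergence holds as $\sigma\to\infty$.

We will prove that either assumption gives universality in dimension two (Theorem 1), and that Assumption 2 gives it in dimension three (Theorem 2). We write
\[
\varsigma=\operatorname{sign}p,\qquad \psi(y)=y\|y\|^{-p-2},\qquad
u\circ u=(u_1^2,\dots,u_d^2)\quad(u\in\R^d).
\]
Given $\kappa>1$, fix $\delta\in(0,1)$ with $(1+\delta)^2<\kappa(1-\delta)^2$. The remaining parameters are chosen in this order: the number $m$ of ring pairs, the number $d$ of inner pairs, and then three small positive numbers $\eta$, $\rho$, $\varepsilon$.

\subsection{Planar Case}

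We identify $\R^2$ with $\C$ and denote the imaginary unit by $\ii$.

\subsubsection{Choice of the Weights}

Put $\varphi_\sigma(x)=-b^{-1}\sigma^p\nabla_x[V(\sigma\|x\|)]$. In the limit of the relevant assumption, $\varphi_\sigma\to p\psi$ in $C^2$ on compact sets away from the origin. Take $\sigma=\rho$ under Assumption 1 and $\sigma=\rho^{-2}$ under Assumption 2. After rescaling length by $\sigma$ and rescaling time, the pair force becomes $\rho^{p+1}\varphi_\sigma$. This multiplies all weights by one constant, which does not affect Definition 3.

Divide the $N=2(m+d)$ agents into pairs. Pairs $0,\dots,m-1$ form the \textit{ring}, and pairs $m,\dots,m+d-1$ are \textit{inner}. Set $\eta_k=1$ for ring pairs and $\eta_k=\eta$ for inner pairs. Given constants $g_k$ with $pg_k>0$, define $\ell_k>0$ by $p\ell_k^{-p-1}=\eta_kg_k$, and write the positions in pair $k$ as
\[
x^{k,\pm}=z_k\pm\tfrac12\rho\ell_ky_k,\qquad v_k=\dot z_k .
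\]

Let $A$ and $B$ be real square matrices indexed by the pairs, both with zero row sums. We require that $A$ have zero column sums and a connected graph, and that
\begin{equation}\label{AB}
|\eta_kB_{kl}|\le\delta A_{kl},\qquad (1-\delta)A_{kl}\le(1+\delta)A_{lk}\qquad(k\ne l).
\end{equation}
Agent $(k,\pm)$ uses the weights
\begin{equation}\label{weights}
\begin{array}{ll}
\frac12(A_{kl}\pm\eta_kB_{kl})&\text{for each member of pair }l\ne k,\\[2mm]
\dfrac{(1\mp\delta)\eta_k}{\rho\ell_k}-\frac12\sum_{l\ne k}(A_{kl}\pm\eta_kB_{kl})&\text{for its partner.}
\end{array}
\end{equation}
By (\ref{AB}) and the choice of $\delta$, these weights are nonnegative and $\kappa$-symmetric when $\rho$ is small. The resulting alignment force on agent $(k,\pm)$ is exactly
\[
(Av)_k+\delta\eta_k\dot y_k\pm\eta_k\big[(Bv)_k-\dot y_k\big].
\]
Put $q_k=v_k-\delta\eta_ky_k$ and $\mu_k=\rho\ell_k/(2\eta_k)$. Half the sum and half the difference of the two equations of a pair give
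\begin{equation}\label{pairs}
\dot z=v,\qquad \dot q=Av+\rho^{p+1}G,\qquad
\mu_k\ddot y_k+\dot y_k=F_k+(Bv)_k .
\end{equation}
Here $F(z,y)$ and $G(z,y)$ come from the potential forces, and $\sum_kG_k=0$. Since $\rho^{p+1}\varphi_\sigma(\rho x)=\varphi_{\sigma\rho}(x)$ and $p+1>0$, we have, for fixed $\eta$ and $\rho\to0$,
\begin{equation}\label{limits}
F_k\to g_k\psi(y_k),\qquad G_k\to2p\sum_{l\ne k}\psi(z_k-z_l).
\end{equation}
The convergence is in $C^2$, locally on the set where the $z_k$ are distinct and the $y_k$ are nonzero.

The sum $\sum_kq_k$ is conserved, and we remove the common velocity by setting it to zero. Because the row and column sums of $A$ vanish,
\begin{equation}\label{diss}
\re(z^*Az)=-\tfrac12\sum_{k\ne l}A_{kl}|z_k-z_l|^2<0\quad\text{for nonconstant }z .
\end{equation}
Hence $A$ is an isomorphism from vectors modulo constants to vectors of zero sum. We denote its inverse by $A^{-1}$, and remove translations by using $P=q-Az$ in place of $z$. Finally, let $\omega=\dot y$ and rotate all variables so that $y_0$ stays real and positive. The reduced system becomes
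\begin{equation}\label{red}
\begin{aligned}
\dot P&=-\ii\Omega P+\rho^{p+1}G,\\
\dot q&=-\ii\Omega q+Av+\rho^{p+1}G,\\
\dot y&=-\ii\Omega y+\omega,\\
\mu_k\dot\omega_k&=-(1+\ii\Omega\mu_k)\omega_k+F_k+(Bv)_k,
\end{aligned}
\end{equation}
where $\Omega=\im\omega_0/y_0$ and $v_k=q_k+\delta\eta_ky_k$. We abbreviate it as $E\dot\xi=f(\xi)$, with $\xi=(P,q,y,\omega)$ and $E$ diagonal.

By the system at $\rho=0$ we mean (\ref{red}) with $\mu_k=0$, $F_k=g_k\psi(y_k)$ and no $G$ terms. Its last line determines $\omega$, and it makes sense also at $\eta=0$.

\subsubsection{A Stable Rotating Ring}

Let $\theta=2\pi/m$ and $h=(1+\varsigma\delta^2)^{-1}$, so that $1-h$ has the sign of $p$. With indices modulo $m$, define
\[
(A^0v)_j=\frac{h}{2\delta\theta}\Big[(1+\delta)(v_{j+1}-v_j)+(1-\delta)(v_{j-1}-v_j)\Big],
\qquad B^0=\varsigma\delta A^0 .
\]
At $\rho=0$, in the fixed frame, the ring alone obeys
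\begin{equation}\label{ring}
\dot q=A^0v,\qquad \dot y_j=g\psi(y_j)+(B^0v)_j,\qquad v=q+\delta y,\qquad\sum_jq_j=0 .
\end{equation}

\textbf{Lemma 1}: For all large $m$, there are $\Omega>0$, $c_0\ne0$ and $g$ with $pg>0$ such that
\[
y_j=e^{\ii(\Omega t+j\theta)},\qquad v_j=c_0y_j
\]
solves (\ref{ring}). In the frame rotating at speed $\Omega$, the linearization has a simple eigenvalue $0$, due to rotations, and all its other eigenvalues have negative real part.

\textbf{Proof}: \textit{Existence.} The $k$th Fourier mode, $-m/2<k\le m/2$, is an eigenvector of $A^0$ with eigenvalue $h\beta_k$, where
\[
\beta_k=\ii\,\frac{\sin k\theta}{\theta}-\frac{1-\cos k\theta}{\delta\theta}.
\]
Consider this mode with time dependence $e^{\lambda t}$, $\re\lambda\ge0$. If $k\ne0$, then $\lambda\ne h\beta_k$ and $q=\delta h\beta_ky/(\lambda-h\beta_k)$. If $k=0$, then $q=0$. In both cases $\dot y-B^0v=Z_k(\lambda)y$, where
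\begin{equation}\label{Z}
Z_k(\lambda)=\frac{\lambda(\lambda-\beta_k)}{\lambda-h\beta_k},\qquad
\frac1{Z_k(\lambda)}=\frac h\lambda+\frac{1-h}{\lambda-\beta_k},
\end{equation}
and $Z_0(\lambda)=\lambda$. Put $g_*=\theta/(2\delta(1-h))$. For fixed $k$ we have $\beta_k=\ii k-k^2\theta/(2\delta)+O(\theta^2)$. Therefore, locally uniformly in $s\in\C$,
\begin{equation}\label{asym}
\frac1{g_*}Z_k\Big(\ii k+\frac{\theta s}{2\delta}\Big)=
\begin{cases}s+k^2+O(\theta),&k\ne0,\\(1-h)s,&k=0,\end{cases}
\end{equation}
and the left side extends analytically to $\theta=0$.

The desired solution exists if $Z_1(\ii\Omega)=g$. Apply the implicit function theorem to the imaginary part of (\ref{asym}), with $k=1$ and $s$ imaginary. This gives $\Omega=1+O(\theta^2)$ and a real $g=g_*(1+O(\theta))$. Then $pg>0$ and $c_0=\ii\Omega\delta/(\ii\Omega-h\beta_1)\ne0$.

\textit{A uniform bound.} Consider a sequence with $m\to\infty$, $\re\lambda\ge0$ and $Z_k(\lambda)=O(\theta)$, where $k$ and $\lambda$ may vary. By (\ref{Z}), $\min(|\lambda|,|\lambda-\beta_k|)=O(\theta)$. Also, $\re\beta_k\le-2k^2\theta/(\pi^2\delta)$, and $|\beta_k|\ge2/\pi$ for $k\ne0$. Along a subsequence, one of the following therefore holds:

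(a) $k$ is constant and $\lambda=\ii k+O(\theta)$;

(b) $k\ne0$, $\lambda=O(\theta)$ and $Z_k(\lambda)=\lambda/h+O(\theta^2)$.

\noindent In case (a) with $k\ne0$, (\ref{asym}) gives $\re(Z_k/g+p/2)\ge1+p/2-o(1)$. In the other cases $\re Z_k\ge-O(\theta^2)$, so $\re(Z_k+gp/2)\ge gp/2-O(\theta^2)$. Thus $Z_k/g+p/2$ cannot tend to zero. It follows that there is $c>0$ such that, for all large $m$,
\begin{equation}\label{lower}
|Z_k(\lambda)/g+p/2|\ge c\qquad\text{for all }k\text{ and all }\re\lambda\ge0 .
\end{equation}

\textit{Stability.} Write $y_j=e^{\ii(\Omega t+j\theta)}(1+\zeta_j)$ and use
\[
D\psi(1)\zeta=-\tfrac p2\zeta-(1+\tfrac p2)\bar\zeta .
\]
After complexification, take $\zeta_j$ and $\bar\zeta_j$ to be independent multiples of $e^{\lambda t+\ii kj\theta}$. The eigenvalues with $\re\lambda\ge0$ are then, with multiplicity, the roots of the equations
\begin{equation}\label{char}
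\Big(\frac{Z_{k+1}(\lambda+\ii\Omega)}g+\frac p2\Big)
\Big(\frac{Z_{k-1}(\lambda-\ii\Omega)}g+\frac p2\Big)=\Big(1+\frac p2\Big)^2 .
\end{equation}
Take a sequence of such roots with $m\to\infty$. By (\ref{lower}), both factors are bounded. They cannot both be in case (b), because their arguments differ by $2\ii\Omega$. So, along a subsequence, $k$ is constant and $\lambda=\ii k+\theta s/(2\delta)$, where $s$ converges to a limit with $\re s\ge0$. We pass to the limit in (\ref{char}) using (\ref{asym}).

If $|k|\ge2$, the modulus of the limiting left side is at least
\[
\big((k+1)^2+\tfrac p2\big)\big((k-1)^2+\tfrac p2\big)=\big(1+\tfrac p2\big)^2+k^2(k^2-2+p),
\]
which is too large.

If $|k|=1$, the limiting left side is $(s+4+p/2)((1-h)s+p/2)$. For $p>1$, its modulus is at least $(1+p/2)^2+p-1$, again too large. For $p<0$, the factors have real parts of opposite signs, so their product is not a positive number.

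If $k=0$, the limiting equation is $s(s+2+p)=0$. Its only root with $\re s\ge0$ is the simple root $0$. By Hurwitz's theorem, (\ref{char}) has exactly one root near $s=0$. This root is $\lambda=0$, since $Z_{\pm1}(\pm\ii\Omega)=g$. \hfill$\square$

From now on $m$ is fixed, and $g_j=g$ on the ring.

\subsubsection{Tuning of the Inner Pairs}

Extend $A^0$ and $B^0$ by zeros, and let the ring rows of $B$ be those of $B^0$. Put $A=A^0+\eta A^1$. Here $A^1$ is symmetric, has zero row sums, and has no links between ring pairs. For each inner pair $l$ we set
\[
A^1_{l0}=\Lambda+l,\qquad A^1_{lk}=\Lambda\quad(k\ne0,l),
\]
with a constant $\Lambda>0$ fixed below.

\textbf{Lemma 2}: Fix $d\ge1$. For suitable $\Lambda$, small $\eta$, and then small $\rho$, one can choose the inner constants $g_l$, a point $\xi^*$, and inner rows of $B$ depending affinely on a matrix $H\in\R^{d\times d}$, with the following properties.

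$i$) The point $\xi^*$ is an equilibrium of (\ref{red}) for every $H$. At $\xi^*$ the velocities $v_k$ are distinct, and the centers $z_k$ are distinct and not collinear.

$ii$) There is a matrix $H^*$, near which (\ref{AB}) holds, at which $M(H)=Df(\xi^*)$ has a kernel of dimension $d$. There are bases $\Phi$ and $\Psi$ of its right and left kernels such that $\Psi E\Phi=I$ and the linear map $H'\mapsto\Psi\,D_HM[H']\,\Phi$ is invertible.

$iii$) At $H^*$, the quadratic map $Q(u)=\frac12\Psi D^2f(\xi^*)[\Phi u,\Phi u]$ tends to $\chi\,u\circ u$ as $\rho\to0$ and then $\eta\to0$. The constant $\chi$ is nonzero and independent of $d$.

\textbf{Proof}: \textit{The equilibrium.} For inner $k$, call the last line of (\ref{red}) the \textit{inner equations}. Prescribe $y_l=1$ for all inner pairs, and consider the stationary equations other than the inner equations. They do not contain the inner rows of $B$. At $\rho=0$ they do not contain the inner $g_l$ either.

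At $\eta=\rho=0$ they are solved by the ring of Lemma 1, together with $P=0$, $q_l=0$ and $\omega_l=\ii\Omega$. This solution is nondegenerate. Indeed, the linearized equations first force the variations of $P$ and $q_l$ to vanish, then those of the ring variables by Lemma 1, and finally those of $\omega_l$. The solution therefore continues smoothly to small $\eta$ at $\rho=0$. Let $\Omega_\eta$ be its angular speed, and set
\[
\gamma=\varsigma\sqrt{p+1},\qquad g_l=\bar g:=\Omega_\eta/\gamma .
\]
The equation for $q_l$ reads $\ii\Omega_\eta q_l=\eta(A^1v)_l=\eta lc_0+O(\eta^2)$. Hence
\[
v_l=\eta\Big(\delta+\frac{lc_0}{\ii\Omega_0}\Big)+O(\eta^2)\ \ \text{(inner)},\qquad
v_j=c_0e^{\ii j\theta}+O(\eta)\ \ \text{(ring)}.
\]
These points are distinct and not collinear for small $\eta>0$. The same holds for the centers, since $z=A^{-1}q=v/(\ii\Omega_\eta)$ modulo constants. Thus (\ref{limits}) applies, and the nondegenerate solution persists for small $\rho>0$. Call it $\xi^*$.

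Let the inner-inner block of $B$ be $H$. In each inner row, use only the ring columns $0,1,2$. Choose those three entries so that the row sum vanishes and the inner equation holds at $\xi^*$. These are three real linear conditions, and they have a unique solution because $v_0,v_1,v_2$ are not collinear. The solution is affine in $H$, converges as $\rho\to0$, and is smooth in $\eta$ at $\rho=0$. This proves $i$).

At $\eta=\rho=0$ and $H=0$, the three entries do not depend on $\Lambda$. Fix $\Lambda$ so that their moduli are less than $\delta\Lambda$. Then (\ref{AB}) holds when $H$, $\eta$ and then $\rho$ are small.

\textit{The kernel.} By the nondegeneracy above, we can eliminate from $M(H)$ all variables except the inner $y_l$. This leaves a real $2d\times2d$ matrix $J(H)$, which we compute at $\rho=0$. Denote variations by hats. A variation $\hat y_l$ contributes $\delta\eta\hat y_l$ to $\hat v_l$, and $v_l$ enters the eliminated equations only through $\eta A^1$. The induced variations of $q$, of the ring variables and of $\Omega$ are therefore $O(\eta^2)$, while $\hat\omega_l=\ii\Omega_\eta\hat y_l+O(\eta^2)$. Consequently
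\[
J(H)=I_d\otimes J_0+\delta\eta\,H\otimes I_2+O(\eta^2),
\]
where
\[
J_0=-\ii\Omega_\eta+\bar gD\psi(1)=\bar g\begin{pmatrix}-\gamma^2&\gamma\\-\gamma&1\end{pmatrix}.
\]
The matrix $J_0$ has eigenvectors $e=(1,\gamma)^T$ and $e'=(\gamma,1)^T$, with eigenvalues $0$ and $-p\bar g<0$. The $e$-coordinate in this basis is $e^*=(-1,\gamma)/p$. Eliminating the $e'$-components as well gives a $d\times d$ Schur complement of $M(H)$,
\[
\Sigma(H)=\delta\eta H+O(\eta^2),
\]
which is smooth in $(\eta,H)$. The implicit function theorem, applied to $\Sigma/\eta$, gives a nondegenerate zero $H^*=O(\eta)$. For fixed small $\eta>0$, the corresponding Schur complement at $\rho>0$ converges to $\Sigma$ in $C^1$ as $\rho\to0$. So the nondegenerate zero persists.

Write $M$ in blocks so that $\Sigma=M_{11}-M_{12}M_{22}^{-1}M_{21}$. At $H^*$, its right and left kernels have the bases
\[
\Phi=\begin{pmatrix}I\\-M_{22}^{-1}M_{21}\end{pmatrix},\qquad
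\Psi=\big(I,\ -M_{12}M_{22}^{-1}\big).
\]
Differentiating $\Sigma$ shows that $\Psi D_HM[H']\Phi=D_H\Sigma[H']$, which is an invertible function of $H'$.

\textit{The quadratic part.} As $\rho\to0$ and then $\eta\to0$, these bases converge to their values at $\eta=\rho=0$, $H=0$. There the only nonzero components of $\Phi u$ are $\hat y_l=u_le$ and $\hat\omega_l=\ii\Omega_0u_le$. The row of $\Psi$ belonging to pair $l$ acts as $e^*$ on the equations for $y_l$ and $\omega_l$, and as zero on those of the other inner pairs. Hence $\Psi E\Phi\to I$. Replacing $\Psi$ by $(\Psi E\Phi)^{-1}\Psi$ completes $ii$).

In the same limit, $\Omega$ is constant along $\Phi u$, so only the terms $\bar g\psi(y_l)$ contribute to $Q$. For real $\alpha$ and $\beta$, the quadratic part of $\psi(1+\alpha+\ii\beta)$ is
\[
\tfrac{p+2}2\big((p+1)\alpha^2-\beta^2\big)-\ii(p+2)\alpha\beta .
\]
Substituting $(\alpha,\beta)=u_l(1,\gamma)$ and applying $\bar ge^*$ gives $iii$), with
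\[
\chi=-\frac{\Omega_0(p+1)(p+2)}{\gamma p}\ne0 .\eqno\square
\]

\subsubsection{Stability Analysis}

\textbf{Lemma 3}: For small $\eta$ and then small $\rho$, the eigenvalue $0$ of $E^{-1}M(H^*)$ is semisimple of multiplicity $d$, and all other eigenvalues have negative real part.

\textbf{Proof}: \textit{Small $\eta$, with $\rho=0$.} Omit the decoupled variable $P$. At $\eta=0$ the linearization is block triangular. The inner $q_l$ contribute $\pm\ii\Omega_0$, each $d$ times. The ring, with its $q$ taken modulo constants, is stable by Lemma 1. The inner $y_l$ contribute $0$ and $-p\bar g$, each $d$ times.

For small $\eta$ there are exactly $d$ eigenvalues near zero. All of them equal zero, since the kernel has dimension $d$. For the eigenvalues near $\pm\ii\Omega_0$, we apply Lemma 6 of the Appendix to
\[
\frac{d}{dt}\hat q_l=-\ii\Omega_\eta\hat q_l+\eta(A^1\hat v)_l-\ii\hat\Omega q_l^*,
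\]
noting that $q_l^*/\eta$ converges. On the limiting eigenspace of $\pm\ii\Omega_0$, the ring variations $\hat y_j$ and $\hat\omega_j$ vanish. So $\hat\Omega=0$, and $\hat v=\hat q$ lies in the space of zero-sum vectors that are constant on the ring. Orthogonal projection of a zero-sum vector onto this space leaves its inner entries unchanged. The first-order map in Lemma 6 is therefore the compression of $A^1$ to this space. It is negative definite, because $A^1$ is symmetric with a connected graph. These $2d$ eigenvalues thus move into the open left half-plane.

\textit{Small $\rho$, with $\eta$ fixed.} The polynomial $\det(\lambda E-M)$ converges to that of the system at $\rho=0$, whose degree is lower by $2(m+d)$. To locate the missing roots, put $\lambda=s/\rho$ and multiply the rows of $P,q,y$ by $\rho$. The determinant then converges to a power of $s$ times
\[
\prod_k\big(1+s\ell_k/(2\eta_k)\big)^2 .
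\]
So the missing roots have negative real part.

The other eigenvalues converge to those found in the first step, or to the eigenvalues $\pm\ii\Omega_\eta$ of the $P$ equation. The $d$ eigenvalues near zero again equal zero. For the $P$ equation, apply Lemma 6 with small parameter $\rho^{p+1}$, using $P^*=\rho^{p+1}G/(\ii\Omega)$. At $\rho=0$ the other equations do not contain $P$, so the limiting graph is zero. As $z=A^{-1}(q-P)$, the first-order map is $-D_zG\,A^{-1}$.

The complex-linear part of $D\psi(z)$ is multiplication by $-\frac p2|z|^{-p-2}$. By (\ref{limits}), the complex-linear part of the first-order map is $SA^{-1}$, where $S$ is the symmetric Laplacian with positive weights $p^2|z_k-z_l|^{-p-2}$. If $\lambda$ is one of its eigenvalues, then $S\hat z=\lambda A\hat z$ for some nonconstant $\hat z$. Since $\hat z^*S\hat z>0$, (\ref{diss}) gives $\re\lambda<0$. \hfill$\square$

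\subsubsection{Realization of Arbitrary Flows}

The next lemma uses the standard slow-fast realization technique; compare \cite{Vak,TdL}. We include the proof because we need both attraction and robustness.

\textbf{Lemma 4}: For every target $\cU$ and all large $d$, there is $C\in\R^{d\times d}$ such that $Cu+u\circ u$ realizes $\cU$ robustly.

\textbf{Proof}: We apply Lemma 5 of the Appendix three times, each time with a new small $\varepsilon$.

First, embed $\cM$ in a Euclidean space, let $\pi$ be the nearest point projection from a tubular neighborhood, and choose a smooth $Y\in\cU$. Since $D\pi(x)(\pi(x)-x)=0$, Lemma 5 shows that $\pi(x)-x+\varepsilon Y(\pi(x))$ realizes $\cU$ robustly. So does a sufficiently good polynomial approximation $\sum_{|\alpha|\le D}c_\alpha x^\alpha$.

Second, introduce a variable $\zeta_\alpha$ for each $|\alpha|\le D$. For $\alpha\ne0$, choose $j$ with $\alpha_j>0$, and let $\alpha'$ be $\alpha$ with that entry lowered by one. Consider
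\[
\dot x=\varepsilon\sum_\alpha c_\alpha\zeta_\alpha,\qquad
\dot\zeta_0=\zeta_0-\zeta_0^2,\qquad
\dot\zeta_\alpha=-\zeta_\alpha+x_j\zeta_{\alpha'} .
\]
At $\varepsilon=0$, the graph $\zeta_\alpha=x^\alpha$ consists of equilibria, and all normal eigenvalues equal $-1$. So this system realizes $\cU$ robustly. It is quadratic and has no constant term. Calling its full state $x$ again, we can write it as
\[
\dot x=Lx+\sum_j a_j(b_j^Tx)^2
\]
with a matrix $L$ and vectors $a_j,b_j$.

Third, construct matrices $T$ and $\Pi$ as follows. For each $j$, give $T$ the two rows $\pm b_j^T$, and let both corresponding columns of $\Pi$ be $a_j/2$. For each standard basis vector $e_k$, give $T$ the two rows $\pm e_k^T$, with corresponding columns $\pm e_k/2$. Pad with zero rows and columns to reach any larger size $d$. Then
\[
\Pi T=I,\qquad \Pi(Tx\circ Tx)=\sum_ja_j(b_j^Tx)^2 .
\]
Take $C=TL\Pi-\varepsilon^{-1}(I-T\Pi)$. Lemma 5 applies to $\varepsilon(Cu+u\circ u)$, with the retraction $T\Pi$ onto the range of $T$. \hfill$\square$

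\textbf{Theorem 1}: Every smooth potential satisfying Assumption 1 or Assumption 2 is universal in dimension two.

\textbf{Proof}: Given $\kappa$ and $\cU$, fix $\delta$ and $m$ as above, and take $d$ and $C$ from Lemma 4. Rescaling $u$ shows that $Cu+\chi u\circ u$ realizes $\cU$ robustly. Robust realization is an open property. We may therefore fix $\eta$ and then $\rho$ so that Lemmas 2 and 3 hold and $Cu+Q(u)$ realizes $\cU$ robustly.

By Lemma 2, there is $H'$ with $\Psi D_HM[H']\Phi=C$. Take $H=H^*+\varepsilon H'$, which keeps $\xi^*$ an equilibrium, and write
\[
\xi=\xi^*+\varepsilon(\Phi u+\zeta),\qquad \zeta\in\ker(\Psi E).
\]
By Lemma 3, $\ker(\Psi E)$ is the stable subspace of $E^{-1}M(H^*)$. Taylor's formula turns (\ref{red}) into
\[
\dot u=\varepsilon\big[Cu+Q(u)+R(u,\zeta)+O(\varepsilon)\big],\qquad
\dot\zeta=E^{-1}M(H^*)\zeta+O(\varepsilon).
\]
Here $R$ is a polynomial with $R(u,0)=0$, and the error estimates hold with all derivatives on compact sets. By Lemma 5, the reduced system realizes $\cU$ robustly for small $\varepsilon>0$. The invariant manifold lies within $O(\varepsilon)$ of $\xi^*$, so it contains no state with a common velocity.

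The weights (\ref{weights}) are $\kappa$-symmetric. Adding the same small positive constant to all of them makes them positive and makes every inequality $w_{ij}\le\kappa w_{ji}$ strict. By robustness, a neighborhood of these weights has the required properties. Finally, $N=2(m+d)$ can be any sufficiently large even number. \hfill$\square$

\textbf{Remark 1}: The condition $\kappa>1$ is sharp for flocking potentials such as $a\ln r^2+b/r^2$. If each weight in Theorem 1 is replaced by $(w_{ij}+w_{ji})/2$, which changes it by a factor of at most $\kappa$, then the velocities agree asymptotically from every collision-free initial state \cite{SWC}. If instead the weights are kept and the potential is removed, the velocities again reach consensus \cite{RB}.

\textbf{Remark 2}: Small changes in the masses, and small pair-dependent changes in the potential with all derivatives on compact sets, give nearby reduced systems. The realization survives these changes too.

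\textbf{Remark 3}: The attraction is local, and the realized flow appears as a small, slow change of shape of a rotating group. Reciprocal weights are close to each other, but weights on different links can have very different sizes. The number of agents depends on $\kappa$ and on the target.

\subsection{Spatial Case}

\textbf{Theorem 2}: Every smooth potential satisfying Assumption 2 is universal in dimension three.

\textbf{Proof}: Use the same weights, and place the rotating solution $\xi^*$ in a horizontal plane. Near $\xi^*$, the planar states form an invariant submanifold of the reduced system. By reflection symmetry, the linearization is the direct sum of the planar one and a vertical one. The latter acts on vertical variations modulo tilts of the plane. We show that it is stable, if $m$ is large and $\eta$ and then $\rho$ are small.

All distances are constant along $\xi^*$. Hence the vertical variations in (\ref{pairs}) satisfy a real linear system with constant coefficients in the fixed frame. By (\ref{limits}), as $\rho\to0$,
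\[
\hat F_k\to g_k|y_k^*|^{-p-2}\hat y_k,\qquad \hat G\to-S'\hat z,
\]
where $S'$ is the symmetric Laplacian with weights $-2p|z_k-z_l|^{-p-2}$. These weights are positive, and $g_k<0$, because $p<0$.

At $\eta=\rho=0$, the ring eigenvalues with $\re\lambda\ge0$ are the roots of $Z_k(\lambda)=g$. Take a sequence of such roots with $m\to\infty$, and use the alternatives in the proof of Lemma 1. Case (b), and case (a) with $k=0$, give $\re Z_k\ge-O(\theta^2)$. This is impossible, since $g$ is negative of order $\theta$. In the remaining case, (\ref{asym}) gives $s+k^2=1$ in the limit, so $k=\pm1$ and $s=0$. By Hurwitz's theorem, for large $m$ the only such eigenvalues are $\pm\ii\Omega$, and they are simple.

The inner $y_l$ contribute $\bar g<0$, and the inner $q_l$ and $P$ contribute zero eigenvalues. We treat the latter as in Lemma 3, now using the real version of Lemma 6. For small $\eta$, the first-order map for the $q_l$ is the same negative definite compression of $A^1$. For small $\rho$, the first-order map for $P$ is $S'A^{-1}$, which is stable by (\ref{diss}). The eigenvalues of order $1/\rho$ are stable by the same determinant argument as before.

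Thus all vertical eigenvalues have negative real part, except possibly for one simple eigenvalue near each of $\pm\ii\Omega$. The tilts $c\cdot x^i(t)$, $c\in\R^2$, span a two-dimensional invariant subspace with eigenvalues exactly $\pm\ii\Omega$. They account for both exceptions, so the quotient is stable.

Lemma 3 therefore holds for the spatial reduced system. Its kernel is planar, and its left kernel annihilates vertical variations. Hence $Q$ and the map $H'\mapsto\Psi D_HM[H']\Phi$ are unchanged. The proof of Theorem 1 now applies, with the vertical variables included in $\zeta$. \hfill$\square$

\section{Examples}

The potential $a\ln r^2+b/r^2$, with $a,b>0$, satisfies Assumption 1 with $p=2$. The Lennard-Jones potential satisfies it with $p=12$. Both are therefore universal in the plane. The flocking potential $\sqrt r+1/r^2$ satisfies Assumption 2 with $p=-1/2$, so it is universal in two and three dimensions.

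Fix one of these cases and any $\kappa>1$. Each of the following behaviors occurs, for large even $N$, on an open set of positive $\kappa$-symmetric weights.

1) \textit{Multistability.} Take for $\cU$ a small neighborhood of a field on the circle with $k$ hyperbolic sinks. The reduced system then has at least $k$ stable equilibria, none of which is a flocking state. A field on the torus with $k$ hyperbolic attracting cycles gives $k$ stable periodic relative motions.

2) \textit{Anosov attractors.} Take a small neighborhood of the geodesic field on the unit tangent bundle of a closed hyperbolic surface. Anosov flows are structurally stable \cite{KH}, so the reduced system has an attracting three-manifold whose flow is orbit equivalent to this geodesic flow.

3) \textit{Strange attractors.} Take a small neighborhood of a field with a hyperbolic strange attractor, such as a suspended Smale--Williams solenoid. The attractor persists under perturbation \cite{KH}. So an open set of initial states converges to a strange attractor of positive topological entropy. Along these motions the group stays cohesive and free of collisions, but never attains a common velocity.

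\section{Conclusions}

We have studied the standard flocking law without exact weight balance. For potentials with a core $r^{-p}$, $p>1$, in the plane, and for potentials with a tail $r^\alpha$, $0<\alpha<1$, in two or three dimensions, large groups of identical agents can approximate every smooth flow on a closed manifold. They do so on a locally attracting manifold, robustly, and with arbitrarily small relative asymmetry in the weights. A flocking theorem for unbalanced networks must therefore use more than connectivity and a fixed bound on $w_{ij}/w_{ji}$. Our argument does not cover the logarithmic potential in three dimensions, which remains open.

\section{Appendix: Perturbation Theory Preliminaries}

We use the following form of Fenichel's theorem and of the associated reduction principle \cite{Fen,HPS}. Let $X_0$ be a smooth vector field and $\cN$ a smooth submanifold of equilibria. Assume that at each point of $\cN$, the matrix $DX_0$ has $\operatorname{codim}\cN$ eigenvalues with negative real part. Suppose that either $\cN$ is closed and compact and $\cK=\cN$, or $\cN$ is diffeomorphic to a Euclidean space and $\cK$ is a closed ball in it. Fix $j\ge1$.

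Then every field $X$ sufficiently $C^{j+1}$-close to $X_0$ on a compact neighborhood of $\cK$ has a locally invariant $C^j$ manifold. This manifold is the image of an embedding of $\cK$ that tends to the inclusion in $C^j$ as $X\to X_0$. A compact invariant subset of its interior that is asymptotically stable within the manifold is asymptotically stable for $X$.

\textbf{Lemma 5}: Let $\pi$ be a smooth retraction of a neighborhood of $\cN$ onto $\cN$. Suppose that, as $\varepsilon\to0$, we have $X_\varepsilon\to X_0$ in $C^\infty_{\rm loc}$, and that $\varepsilon^{-1}D\pi\,X_\varepsilon$ also converges in $C^\infty_{\rm loc}$. Let $\bar X$ be the restriction of the latter limit to $\cN$. If $\bar X$ realizes $\cU$ robustly, then so does $X_\varepsilon$ for all small $\varepsilon>0$, in a compact set independent of $\varepsilon$.

\textbf{Proof}: Choose $\cK$ to contain, in its interior, the compact set given by Definition 2 for $\bar X$. Choose $j\ge\nu+1$ at least as large as the integer given there. Let $X$ be within $\varepsilon^2$ of $X_\varepsilon$ in $C^{j+1}$. For small $\varepsilon$, the map $\pi$ is a coordinate on the invariant manifold of $X$, and its inverse tends to the inclusion in $C^j$. In this coordinate, the restriction of $\varepsilon^{-1}X$ is $\varepsilon^{-1}D\pi\,X$ composed with that inverse. It tends to $\bar X$ in $C^j$, uniformly in $X$, and so it realizes $\cU$. By the reduction principle, $X$ realizes $\cU$. \hfill$\square$

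The last lemma is first-order averaging for linear systems. A matrix is \textit{Hurwitz} if all its eigenvalues have negative real part.

\textbf{Lemma 6}: Consider a real-linear system
\[
\dot P=-\ii\Omega P+\varepsilon(M_1P+M_2\zeta),\qquad E\dot\zeta=RP+D\zeta,\qquad P\in\C^k,
\]
whose coefficients converge as $\varepsilon\to0$. Assume that, in the limit, $\Omega\ne0$ and $\pm\ii\Omega E-D$ are invertible. The limiting system then has a unique invariant linear graph $\zeta=\Gamma P$. If the complex-linear part $K$ of the limiting \textit{first-order map} $M_1+M_2\Gamma$ is Hurwitz, then the $2k$ eigenvalues near $\pm\ii\Omega$ have negative real part for small $\varepsilon>0$.

The same conclusion holds for the $k$ eigenvalues near zero when $P\in\R^k$, the term $-\ii\Omega P$ is absent, and in the limit $D$ is invertible and $M_1+M_2\Gamma$ is Hurwitz.

\textbf{Proof}: The graph of $\Gamma$ is invariant if and only if
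\[
E\Gamma\big(-\ii\Omega+\varepsilon(M_1+M_2\Gamma)\big)=R+D\Gamma .
\]
At $\varepsilon=0$ this is a linear equation for $\Gamma$, which is invertible by hypothesis. The implicit function theorem gives solutions for small $\varepsilon$ that converge to the limiting one. Subtracting $\Gamma P$ from $\zeta$ makes the system block triangular, so the eigenvalues in question are those on the graph. This proves the real version.

In the complex version, the equation on the graph is
\[
\dot P=\big(-\ii\Omega+\varepsilon(K+K')+o(\varepsilon)\big)P,
\]
with $K'$ antilinear. The substitution $P=\big(I+\varepsilon(2\ii\Omega)^{-1}K'\big)\tilde P$ removes $K'$. A positive Hermitian Lyapunov form for $K$ is unaffected by the term $-\ii\Omega$. It therefore decreases exponentially when $\varepsilon$ is small. \hfill$\square$

\end{document}
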